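# Trading Cuts for Nodes: Root Gap Guarantees for Adaptive Cut Selection under Random Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut selectors for mixed-integer linear programs are usually tuned on the gap they leave at the root node, although the real aim is a small branch-and-bound tree with few cuts in the relaxation. We show what the root gap guarantees when the integer variables are bounded, branching is on variables, and the objective is random with a known smooth density. The constraints are arbitrary, and the cuts may depend on the objective in any way.

Suppose there are $n$ binary variables whose objective coefficients are independent with unimodal densities at most $\phi$, and that a root procedure leaves a mean gap $\Delta$. One run of the procedure can leave a tree with $2^n$ leaves, however small $\Delta$ is. We instead run it on $K$ perturbed objectives and keep one aggregated cut from each run. For $M\ge K\ge(2n)^{C(\varepsilon)}$, the probability that some branching rule, started from the root incumbent, then builds more than $M$ nodes is at most
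$$\varepsilon+\pi\sqrt{\frac{2n\phi\Delta}{3\ln K\ln M}}.$$
For $\ln M=o(n)$ we construct programs and cut families on which no choice of $K$ cuts does essentially better. The worst-case threshold for $\ln K\ln M$ is thus determined within a factor of two, and with the exact constant when $K=M$.

## 1 Introduction

We consider mixed-integer linear programs (MILPs) of the form
$$\mathrm{OPT}(c):=\max\{c^\top x \mid x\in P,\ x_1,\dots,x_n\in\mathbb Z\}.\tag{1}$$
Here $P\subseteq\mathbb R^d$ is a polytope, and its description includes the bounds $0\le x_i\le U_i$ for $i\le n$, with integers $U_i\ge1$. We assume that (1) is feasible and write $D:=\sum_{i\le n}U_i$. A *cut* is a linear inequality satisfied by all feasible solutions of (1).

A solver generates many cuts at the root node and keeps only some of them. Each cut that is kept makes the linear programs (LPs) in the search tree more expensive, and each cut that is dropped may make the tree larger. Cut selection has to balance these two costs, see [1, 2].

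Turner, Koch, Serrano and Winkler [3] argued that the selection rule should adapt to the instance. They trained a neural network to choose the weights of SCIP's scoring rule, rewarding it for reducing the primal-dual difference at the root. On the basis of their experiments they proposed that this difference is, in general, a suitable stand-in for solver performance. This leaves two questions.

1. Does a small root gap, achieved by cuts that were fitted to the objective, guarantee anything about the tree?
2. If it does, how many cuts must be kept?

We answer both for random objectives. A single root solve guarantees nothing, but a small gap on average becomes a small tree once cuts from several root solves are combined. The number of cuts and the number of nodes then obey, in the worst case and in the range stated below,
$$\ln(\text{cuts})\cdot\ln(\text{nodes})\ \asymp\ \Phi\Delta ,$$
where $\Delta$ is the mean root gap and $\Phi$ measures how concentrated the objective distribution is.

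Section 2 reviews earlier work. Section 3 sets up the model and shows why one root solve is insufficient. Section 4 gives the selection algorithm and its guarantee, which is proved in Appendix A. Section 5 gives the lower bound, which is proved in Appendix B.

## 2 Related Work

Improvement of the root bound is the training signal in [3] and in other approaches to learning cuts [4, 5]. Khalife and Lodi [6] compare this signal with tree size, and study the sample complexity of learning under each. In the worst case the signal is unreliable. Shah, Dey and Molinaro [7] show that one cut can improve the bound and yet enlarge a strong branching tree exponentially. Cheng and Basu [8] give cuts that close almost all of the gap and leave an exponential tree. The balance between cutting and branching has also been analysed in abstract models where each operation improves the bound by a prescribed amount [9, 10].

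Positive results are known for random programs. Dey, Dubey and Molinaro [11] bound the tree through the integrality gap for random packing problems. Borst, Dadush, Huiberts and Tiwari [12] obtain a bound of the form $n^{O(m)}e^{2\sqrt{2nG}}$ for $m$ constraints, gap $G$ and independent logconcave columns with identity covariance. Dey, Molinaro and Xu [13] treat branch-and-price on random two-stage problems. These arguments use randomness in the constraints, and do not apply once rows computed from the objective are added. Our model, with arbitrary constraints and a random objective, is in the spirit of the smoothed analysis of Beier and Vöcking [14].

Several ingredients of our proofs come from elsewhere. Collecting cuts from several randomised root solves was proposed as a computational technique by Fischetti, Lodi, Monaci, Salvagnin and Tramontani [15]. Barvinok and Samorodnitsky [16] proved that the expected maximum of a linear function with logistic coefficients over $X\subseteq\{0,1\}^n$ is at least $\ln|X|$. Lemma A.5 adapts their induction step to a random walk with an information budget. Perturbing a random subset of the coordinates is suggested by Shearer's inequality [17]. We also use the Metropolis rule [18] and $\varepsilon$-nets [19, 20], and the lower bound is modelled on the random energy model [21].

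We make two contributions. First, we convert the mean root gap of an arbitrary objective-dependent procedure into a bound on the tree, for every cut budget above a polynomial. Second, we prove that the resulting exchange rate between cuts and nodes is optimal up to a factor of two. To the best of our knowledge, no earlier bound on tree size in terms of the gap covers objective-dependent cuts or accounts for the number of cuts kept.

## 3 Motivating Repeated Root Solves

**Root policies.** Fix the constraints of (1). A *root policy* is a measurable map that takes an objective $c$ and returns finitely many cuts and a feasible solution $\hat x(c)$. Let $V(c)$ be the maximum of $c^\top x$ over $P$ with these cuts added, and let $z(c):=c^\top\hat x(c)$. The *root gap* is the primal-dual difference $V(c)-z(c)$. Any number of separation rounds with any separators and any selector is a root policy. This includes the learned selector of [3] together with its pre-loaded solution.

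**Trees.** Each node of a *tree* carries a box of integer bounds on $x_1,\dots,x_n$, and the root carries the bounds of (1). An internal node splits its box into two non-empty boxes by $x_i\le k$ and $x_i\ge k+1$. The depth is therefore at most $D$. Let $Q\subseteq P$ be a relaxation of (1).

- A tree is *admissible* if the box of every internal node contains a point $x\in Q$ with $c^\top x\ge z(c)$.
- A tree is *complete* if no box of a leaf contains a point $x\in Q$ with $c^\top x>\mathrm{OPT}(c)$.

Branch and bound on $Q$, started from the incumbent $\hat x(c)$, builds an admissible tree under every branching rule and every node selection rule. This remains true with propagation, further cuts and heuristics. Best-bound search needs no incumbent: its tree is admissible with $\hat x(c)$ taken to be optimal. Plain branch and bound, which uses only $Q$ and the branching bounds, must build a complete tree. Our upper bound holds for all admissible trees, and our lower bounds hold for all complete trees.

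**Random objectives.** The coefficients of the continuous variables are fixed. The vector $(c_1,\dots,c_n)$ has a finite first moment and a density $\mu$ satisfying
$$\tfrac12\int|\mu(c+ue_i)-\mu(c)|\,dc\le\phi_i|u|\qquad(u\in\mathbb R,\ i\le n).\tag{2}$$
We call such an objective *$\Phi$-smooth*, where $\Phi:=\sum_{i\le n}\phi_iU_i$. Condition (2) holds for independent coefficients with unimodal densities bounded by $\phi_i$. An example is an arbitrary vector plus independent Gaussian noise of standard deviation $\sigma$, with $\phi_i=1/(\sigma\sqrt{2\pi})$. Independence is not required. For binary variables and $\phi_i=\phi$ we have $\Phi=n\phi$.

A random objective alone does not make the root gap informative. It is folklore that a cut parallel to the objective can improve the bound without helping the search, and the following statement makes this precise in our model. It is proved in Appendix B.

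**Proposition 3.1.** *For every $n\ge2$ and $0<\Delta\le1$ there are a MILP with $n$ binary variables, a $1$-smooth objective and a root policy with the following properties. The policy adds one cut, its root gap is always $\Delta$, and every complete tree for the resulting relaxation has $2^n$ leaves.*

## 4 Selecting Cuts from Perturbed Objectives

We test the policy on objectives close to $c$ and keep what it proves about them. The *logistic* distribution has distribution function $F(u)=1/(1+e^{-u})$, mean $0$ and variance $\pi^2/3$. Given a cut budget $K$, a node budget $M\ge K$ and an upper bound $\Delta>0$ on the mean root gap, put
$$\kappa:=\frac{2\pi^2}{3},\qquad s:=\frac{\ln K}{\ln M},\qquad\theta:=\sqrt{\frac{6\Delta}{\pi^2\Phi s}}.$$

> **Algorithm 1: Cut selection from perturbed objectives**
>
> Start with $Q:=P$ and repeat the following $K$ times, independently.
>
> 1. Put each $i\le n$ in a set $I$ independently with probability $s$. Draw independent logistic $\gamma_1,\dots,\gamma_n$. Set $\delta_i:=\theta\gamma_i$ for $i\in I$, and $\delta_i:=0$ for all other coordinates.
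> 2. Set $c':=c$. For $i=1,\dots,n$, replace $c'$ by $c'+\delta_ie_i$ with probability $\min\{1,\mu(c'+\delta_ie_i)/\mu(c')\}$.
> 3. Run the root policy on the original constraints with objective $c'$.
> 4. Add the cut $c'^\top x\le V(c')$ to $Q$.
>
> Return $Q$.

The runs do not interact and can be done in parallel. Branch and bound is then applied to $Q$ with the true objective $c$, so (1) is solved exactly.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds. Let $c$ be $\Phi$-smooth, let a root policy satisfy $\mathbb E[V(c)-z(c)]\le\Delta$, and let $M\ge K\ge(2D)^C$ be integers. For the relaxation $Q$ returned by Algorithm 1,*
$$\Pr[\text{some admissible tree has more than $M$ nodes}]\le\varepsilon+\sqrt{\frac{\kappa\,\Phi\Delta}{\ln K\,\ln M}}.$$
*The probability is over $c$ and the random choices of the algorithm.*

The only property of the policy that enters is its mean primal-dual difference. Up to a normalisation per instance, this is the quantity minimised in [3].

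The aggregated cuts of Step 4 can be replaced by cuts that the policy actually produced. By LP duality, each one is implied by the rows of $P$ and at most $d$ cuts of its run, and shrinking $Q$ creates no new admissible trees. The theorem therefore also holds for a selection of at most $dK$ of the policy's own cuts.

Taking $K=M$ gives the following bound on the total effort.

**Corollary 4.2.** *In the setting of Theorem 4.1, let*
$$K=M=\Big\lceil\max\big\{(2D)^C,\ \exp\big(\sqrt{\kappa\Phi\Delta}/\varepsilon\big)\big\}\Big\rceil.$$
*With probability at least $1-2\varepsilon$, problem (1) is solved with $K+1$ root solves and at most $K$ nodes, under every branching rule.*

For binary variables, a mean gap of $O(\ln^2n/(n\phi))$ thus gives polynomially many root solves and nodes. This applies, for example, to the policy of Proposition 3.1. A mean gap of $o(n/\phi)$ gives $2^{o(n)}$ of each.

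The proof also yields a statement about a single instance, with no distribution on $c$.

**Corollary 4.3.** *Let $\varepsilon,K,M$ be as in Theorem 4.1. Fix any objective $c$ and any $\theta>0$, and run Algorithm 1 with every move in Step 2 accepted. If*
$$\mathbb E_\delta[V(c+\delta)]-z(c)<(1-\varepsilon)\,\theta\ln K,$$
*then with probability at least $1-\varepsilon$ every admissible tree has at most $M$ nodes.*

## 5 Lower Bounding the Price of a Cut Budget

Algorithm 1 chooses its objectives without looking at the constraints, so a cleverer selector might be expected to need far fewer cuts. In the worst case it does not, even if it sees all candidates and has unlimited computing time. Scaling the objective leaves $\Phi\Delta$ unchanged, and we normalise to $\Phi=1$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds. Let $K$, $M$ and $\Delta$ be integers depending on $n$, with $M\ge K\ge n^C$, $\ln M=o(n)$ and*
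$$\ln K\,(2\ln M-\ln K)\le(1-\varepsilon)\,\kappa\Delta.\tag{3}$$
*For large $n$ there are a MILP with $n$ binary variables and polynomially many continuous variables and rows, a $1$-smooth objective, and a family $\mathcal C$ of cuts not depending on the objective, such that:*

1. *for every $c$ in the support, a single cut of $\mathcal C$ brings the LP bound within $\Delta$ of $\mathrm{OPT}(c)$;*
2. *with probability $1-o(1)$ over $c$, whichever $K$ cuts of $\mathcal C$ are added to $P$, every complete tree has more than $M$ nodes.*

The two theorems address the same quantity. By item 1, Theorem 4.1 applies to the policy that returns that single cut and an optimal solution. Once $\ln K\ln M$ exceeds $\kappa\Delta$ by a constant factor, and $C$ is large enough, some $K$ cuts of $\mathcal C$ therefore keep the tree within $M$ nodes with probability bounded away from zero. Under (3) this probability tends to zero. The two thresholds differ by the factor $2-\ln K/\ln M$, which is less than two and equals one when $K=M$.

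As an example take $\Phi\Delta=n$, so that the gap is comparable to the noise in one objective coefficient. Then $\exp(O(\sqrt n))$ cuts suffice for $\exp(O(\sqrt n))$ nodes with probability $0.99$. Any fixed polynomial budget of cuts can force $\exp(\Omega(n/\ln n))$ nodes, although one cut already attains the gap $\Delta$.

## 6 Conclusion

For smooth random objectives, the mean root gap of an adaptive cut selector controls the size of the search tree, provided that cuts from perturbed objectives are combined. The guarantee holds for all constraints, selectors and variable branching rules. What the gap controls is the product of the logarithms of the numbers of cuts and nodes, and we determined the worst-case threshold for this product within a factor of two.

We see three directions for further work. The first is to close the factor of two for $K<M$, and to sharpen the success probability near the threshold. The second concerns specific cuts: the family in Theorem 5.1 is constructed for the purpose, and Gomory cuts or sparse cuts may allow a better exchange rate. The third is computational. We have counted root solves and nodes in exact arithmetic and have run no experiments. Corollary 4.3 suggests testing the root bound under sparse objective perturbations as a reward for learning.

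## References

[1] T. Achterberg. *Constraint Integer Programming*. PhD thesis, TU Berlin, 2007.

[2] S. S. Dey, M. Molinaro. Theoretical challenges towards cutting-plane selection. *Math. Program.* 170, 2018.

[3] M. Turner, T. Koch, F. Serrano, M. Winkler. Adaptive cut selection in mixed-integer linear programming. arXiv:2202.10962.

[4] Y. Tang, S. Agrawal, Y. Faenza. Reinforcement learning for integer programming: learning to cut. *ICML*, 2020.

[5] M. B. Paulus, G. Zarpellon, A. Krause, L. Charlin, C. J. Maddison. Learning to cut by looking ahead. arXiv:2206.13414.

[6] S. Khalife, A. Lodi. How hard is learning to cut? Trade-offs and sample complexity. arXiv:2506.00252.

[7] P. Shah, S. S. Dey, M. Molinaro. Non-monotonicity of branching rules with respect to linear relaxations. arXiv:2402.05213.

[8] H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

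[9] A. M. Kazachkov, P. Le Bodic, S. Sankaranarayanan. An abstract model for branch and cut. *Math. Program.*, 2024.

[10] B. Han, A. M. Kazachkov. The strength of root cuts in an extended abstract branch-and-cut model. arXiv:2610.31774.

[11] S. S. Dey, Y. Dubey, M. Molinaro. Branch-and-bound solves random binary IPs in polytime. *SODA*, 2021.

[12] S. Borst, D. Dadush, S. Huiberts, S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

[13] S. S. Dey, M. Molinaro, J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

[14] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[15] M. Fischetti, A. Lodi, M. Monaci, D. Salvagnin, A. Tramontani. Improving branch-and-cut performance by random sampling. *Math. Program. Comput.* 8, 2016.

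[16] A. Barvinok, A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. arXiv:math/0302177.

[17] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 1986.

[18] N. Metropolis, A. Rosenbluth, M. Rosenbluth, A. Teller, E. Teller. Equation of state calculations by fast computing machines. *J. Chem. Phys.* 21, 1953.

[19] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[21] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

[22] M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.

[23] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

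## Appendix A Proof of Theorem 4.1 from Section 4

Suppose that an admissible tree is large. For a fresh perturbation $\delta$, we use the tree to choose a point $X\in Q$ at which $\delta^\top X$ is large, while reading less than $\ln K$ nats of information about $\delta$. A point that has survived $K$ sampled cuts and depends so little on the fresh sample will almost always survive the fresh cut too. The policy's bound for the fresh objective must then be large, and this cannot happen for many $c$.

Let $(I,\gamma,\delta,c')$ denote one execution of Steps 1 and 2, independent of the $K$ executions in the algorithm given $c$. Let $\rho:=c+\delta-c'$ be the rejected part of the perturbation, so that $\rho_i\in\{0,\delta_i\}$. With $a^+:=\max\{a,0\}$, define
$$R:=\sum_{i\le n}U_i\rho_i^+,\qquad W(c):=\mathbb E[V(c')+R\mid c]-z(c).$$

We use the parameters
$$\alpha:=\varepsilon/11,\qquad L:=\ln K,\qquad\eta:=K^{-(1-\alpha)},\qquad B:=(1-2\alpha)L.$$
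Since $n\le D$, we can choose $C$, depending only on $\varepsilon$, so that $K\ge(2D)^C$ implies
$$K^\alpha\ge\max\Big\{4\log_2\tfrac2\alpha,\ 8(n+2)\log_2(13K)\Big\},\qquad 2DK^{-\alpha^3}\le\frac{\alpha}{D^2},\qquad\alpha L\ge\max\{2,\ln(2D)\}.\tag{4}$$

**Lemma A.1.** $\mathbb E[W(c)]\le2\Delta$.

*Proof.* Suppose that the current vector in Step 2 has density $\mu$ before coordinate $i$ is treated. It is independent of $\delta_i$. When $\delta_i=u$, the probability flow from a point $a$ to $a+ue_i$ is $\min\{\mu(a),\mu(a+ue_i)\}$. This equals the reverse flow when $\delta_i=-u$. As $\delta_i$ is symmetric, the update preserves $\mu$. By induction $c'$ has the same distribution as $c$, and so $\mathbb E[V(c')-z(c)]\le\Delta$.

Given $\delta_i=u$, the move is rejected with probability $\int(\mu(a)-\mu(a+ue_i))^+da$, which is at most $\phi_i|u|$ by (2). Hence
$$\mathbb E[\rho_i^+]\le\phi_i\,\mathbb E[(\delta_i^+)^2]=\phi_i\,s\,\theta^2\pi^2/6.$$
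Summing gives $\mathbb E[R]\le\Phi s\theta^2\pi^2/6=\Delta$. ∎

In Lemmas A.2 to A.6 the objective $c$ is fixed. These lemmas hold for every $\theta>0$, and also when all moves are accepted.

**Lemma A.2.** *Every $x\in P$ with $c^\top x\ge z(c)$ satisfies*
$$\delta^\top x\le V(c')+R-z(c)+\mathbf 1[c'^\top x>V(c')]\sum_{i\le n}U_i|\delta_i|.$$
*Moreover, $W(c)\ge0$.*

*Proof.* The bounds on $x$ give $\delta^\top x\le(c'-c)^\top x+R$. If $c'^\top x\le V(c')$, then $(c'-c)^\top x\le V(c')-z(c)$ and we are done. This case covers $\hat x=\hat x(c)$, which is feasible. In the other case,
$$(c'-c)^\top x=(c'-c)^\top\hat x+(c'-c)^\top(x-\hat x)\le V(c')-z(c)+\sum_iU_i|\delta_i|.$$
Taking expectations at $x=\hat x$ gives $0=\mathbb E[\delta^\top\hat x]\le W(c)$. ∎

**Lemma A.3.** *With probability at least $1-\alpha$, the relaxation $Q$ satisfies*
$$\Pr_{c'}[c'^\top x>V(c')]\le\eta\qquad\text{for all }x\in Q.\tag{5}$$

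*Proof.* For each $x$, the condition $c'^\top x>V(c')$ says that $(c'_1,\dots,c'_n,V(c'))$ lies in a certain open half-space of $\mathbb R^{n+1}$. Half-spaces in this space have VC dimension $n+2$. By the $\varepsilon$-net theorem [20], a sample of at least
$$\max\Big\{\frac4\eta\log_2\frac2\alpha,\ \frac{8(n+2)}\eta\log_2\frac{13}\eta\Big\}$$
independent points meets every half-space of probability greater than $\eta$, except with probability $\alpha$. By (4), $K$ is at least this number. If $x\in Q$, then its half-space contains none of the $K$ sampled points. ∎

Now fix $Q$ and an admissible tree with more than $M$ nodes. It has at least $M/2$ internal nodes. Call an internal node *final* if both of its children are leaves. Every internal node lies on the path from the root to a final node, and such a path has at most $D$ nodes. We can therefore pick
$$m:=\lceil M/(2D)\rceil$$
final nodes, which we call *targets*. In the box of each target we fix a point $x\in Q$ with $c^\top x\ge z(c)$. The boxes are disjoint, so we identify each target with its point.

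Consider the subtree formed by the paths from the root to the targets. Give each of its edges the *probability* equal to the number of targets at or below the child, divided by the number at or below the parent. The *weight* of an edge is minus the logarithm of its probability. For a target $x$, let $w_i(x)$ be the total weight of the edges on its path that branch on variable $i$. The probabilities along a path multiply to $1/m$, so
$$\sum_{i\le n}w_i(x)=\ln m.\tag{6}$$
Call $x$ *regular* if $w_i(x)\le\alpha^3L$ for all $i$.

**Lemma A.4.** *A uniformly random target is regular with probability at least $1-\alpha/D^2$.*

*Proof.* Fix $i$. From a node $\nu$ of the subtree, descend according to the edge probabilities. Let $a(\nu)$ be the expectation of $e^w$, where $w$ is the weight collected on edges that branch on $i$. At a target, $a(\nu)=1$. If $\nu$ branches on $i$, then $a(\nu)$ is the sum of the values at its children in the subtree. Otherwise it is a convex combination of them.

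By induction, $a(\nu)$ is at most the number of integer values of $x_i$ in the box of $\nu$. At the root this gives $\mathbb E[e^{w_i}]\le U_i+1$. By Markov's inequality and a union bound, a target is irregular with probability at most $2DK^{-\alpha^3}$. Now apply (4). ∎

We next define a walk from the root to a target. It maintains a vector $g$, initially $\gamma$, and a counter $\ell$, initially $0$. At a node with one child in the subtree it moves to that child. At a node with two, let the branching be $x_i\le k$ (down) or $x_i\ge k+1$ (up), and let $p$ be the probability of the up edge.

- If $i\in I$ and $\ell<B$, the walk *reads* $u:=F(g_i)$. If $u>1-p$, it moves up and resets $g_i:=F^{-1}\big((u-1+p)/p\big)$. Otherwise it moves down and resets $g_i:=F^{-1}\big(u/(1-p)\big)$. In both cases it adds the weight of the edge taken to $\ell$.
- Otherwise it moves up with probability $p$ and down with probability $1-p$, using a fresh coin.

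Let $X$ be the target reached, and from now on let $\ell$ denote the final value of the counter.

**Lemma A.5.** *The walk has the following properties.*

1. *$X$ is uniform on the targets and independent of $I$.*
2. *Every regular target $x$ satisfies $\Pr[X=x\mid I,\gamma,c']\le e^{B+\alpha^3L}/m$.*
3. *$\mathbb E[\delta^\top X]\ge\theta\,\mathbb E[\ell]\ge(1-4\alpha)\theta L$.*

*Proof.* Given $I$ and the path walked so far, the coordinates of $g$ are independent and logistic. This holds at the start, and a reading preserves it, because the rescaled value of $u$ is uniform on $(0,1)$ given the direction taken. Consequently, given $I$ and the past, each edge is taken with its probability. This proves item 1.

Given $I$ and $x$, it is determined which steps on the path to $x$ are readings, and so is their total weight $\ell(I,x)$. To reach $x$, all fresh coins on this path must come out correctly. They are independent of $(I,\gamma,c')$, and they do so with probability $e^{\ell(I,x)}/m$. The last reading starts with the counter below $B$, and for regular $x$ it adds at most $\alpha^3L$. This proves item 2.

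For item 3, let $g^{\rm end}$ be the final vector, and write $g_i^{\rm old}$ and $g_i^{\rm new}$ for the values before and after a reading of variable $i$. Telescoping gives
$$\sum_{i\in I}\gamma_iX_i=\sum_{i\in I}g_i^{\rm end}X_i+\sum_{\text{readings}}(g_i^{\rm old}-g_i^{\rm new})X_i.$$
The first sum on the right has mean zero, since $g^{\rm end}$ has mean zero given $I$ and $X$.

After an up move, $g_i^{\rm new}\le g_i^{\rm old}$ and $X_i\ge k+1$. After a down move, $g_i^{\rm new}\ge g_i^{\rm old}$ and $X_i\le k$. In both cases
$$(g_i^{\rm old}-g_i^{\rm new})X_i\ge(g_i^{\rm old}-g_i^{\rm new})(k+\mathbf 1[\text{up}]).$$
Condition on $I$ and the path before the reading. Then $g_i^{\rm old}$ has mean zero, and $g_i^{\rm new}$ has mean zero even given the direction. The right-hand side therefore has conditional expectation
$$\mathbb E\big[g_i^{\rm old}\,\mathbf 1[\text{up}]\big]=\int_{1-p}^1\ln\frac u{1-u}\,du=-p\ln p-(1-p)\ln(1-p).$$
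This is also the conditional expectation of the increase of the counter. Summing over the steps gives $\mathbb E[\delta^\top X]\ge\theta\,\mathbb E[\ell]$.

It remains to bound $\mathbb E[\ell]$. Put $Y:=\sum_{i\in I}w_i(X)$. If the counter never reaches $B$ then $\ell=Y$, so $\ell\ge\min\{Y,B\}$ always. Condition on a regular value of $X$. By item 1, (6) and (4), the mean of $Y$ is
$$s\ln m\ge L-\ln(2D)\ge(1-\alpha)L.$$
Its variance is at most $s\sum_iw_i(X)^2\le\alpha^3L\cdot s\ln m\le\alpha^3L^2$. By Chebyshev's inequality, $Y<B$ has conditional probability at most $\alpha$. With Lemma A.4 we obtain $\mathbb E[\ell]\ge(1-\alpha)^2B\ge(1-4\alpha)L$. ∎

**Lemma A.6.** *If $Q$ satisfies (5) and some admissible tree has more than $M$ nodes, then $W(c)\ge(1-5\alpha)\theta L$.*

*Proof.* Let $A$ be the event $c'^\top X>V(c')$. By Lemma A.4, item 2 of Lemma A.5, (5) and (4),
$$\Pr[A]\le\frac\alpha{D^2}+\sum_{x\text{ regular}}\frac{e^{B+\alpha^3L}}m\Pr[c'^\top x>V(c')]\le\frac\alpha{D^2}+K^{-\alpha+\alpha^3}\le\frac1{D^2}.$$
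The $L^2$ norm of $\sum_iU_i|\delta_i|$ is at most $D\theta\pi/\sqrt3\le2D\theta$. By the Cauchy–Schwarz inequality and (4),
$$\mathbb E\Big[\mathbf 1_A\sum_iU_i|\delta_i|\Big]\le2\theta\le\alpha\theta L.$$
Apply Lemma A.2 at $x=X$ and take expectations. Item 3 of Lemma A.5 gives $(1-4\alpha)\theta L\le W(c)+\alpha\theta L$. ∎

**Proof of Theorem 4.1.** Put $q:=\sqrt{\kappa\Phi\Delta/(\ln K\ln M)}$. The definitions of $\theta$ and $s$ give $q=2\Delta/(\theta L)$, and we may assume $q<1$. By Lemma A.6, an admissible tree with more than $M$ nodes exists only if (5) fails or $W(c)\ge(1-5\alpha)\theta L$.

The first event has probability at most $\alpha$ by Lemma A.3. By Lemmas A.1 and A.2 and Markov's inequality, the second has probability at most $q/(1-5\alpha)\le q+10\alpha$. The total is at most $q+\varepsilon$. ∎

**Proof of Corollary 4.3.** With all moves accepted, $R=0$ and $W(c)=\mathbb E[V(c+\delta)]-z(c)<(1-5\alpha)\theta L$. The claim follows from Lemmas A.3 and A.6. ∎

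## Appendix B Proofs of Proposition 3.1 and Theorem 5.1

Our feasible set will be a sparse pseudorandom subset of the cube. A cut that spares its near-optimal points must spare most points of the cube with similar value, and branching then has to visit those points one at a time.

Let $S\subseteq\{0,1\}^n$ be a non-empty set recognised by a circuit of NAND gates. For each gate with inputs $a,b$, introduce a continuous variable $g\in[0,1]$ and the rows
$$g\ge1-a,\qquad g\ge1-b,\qquad g\le2-a-b.$$
Let $g_{\rm out}$ be the output gate. For $H>0$, the program $\mathsf P(S,H)$ consists of the gate rows together with
$$\begin{aligned}\max\quad&c^\top x+y\\ \text{s.t.}\quad&0\le u_i\le x_i,\quad u_i\le1-x_i\qquad(i\le n),\\&g_{\rm out}+n\textstyle\sum_iu_i\ge1,\\&0\le y\le H,\quad y\le Hn\textstyle\sum_iu_i,\\&x\in\{0,1\}^n.\end{aligned}$$
In this appendix $x$ denotes only the binary variables, and $c$ is uniform on $[-n/2,n/2]^n$. Then $\phi_i=1/n$ and $\Phi=1$.

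For $v\in\{0,1\}^n$, let $v^i$ be $v$ with its $i$-th coordinate replaced by $v_i+(1-2v_i)/n$. The map $v\mapsto v^i$ is affine, and $|c^\top v^i-c^\top v|\le1/2$. If the box of a node contains $v$ and leaves variable $i$ free, then it contains $v^i$.

**Lemma B.1.** *Let $n\ge2$. The projection of the feasible set of $\mathsf P(S,H)$ onto $(x,y)$ is $S\times\{0\}$. For all $v\in\{0,1\}^n$, $i\le n$ and $y\in[0,H]$, the point $(v^i,y)$ extends to a point of the LP relaxation.*

*Proof.* A binary $x$ forces $u=0$, $y=0$ and the correct value at every gate. The output row then says $x\in S$. For the second claim, take $u_i=1/n$, all other $u_j=0$, and $g=1-ab$ at each gate. ∎

**Proof of Proposition 3.1.** Take $S=\{0,1\}^n$ and $H=n^2$. The policy returns an optimal solution and the cut $c^\top x+y\le\mathrm{OPT}(c)+\Delta$. For all $v$ and $i$, the value $y=\mathrm{OPT}(c)+\Delta-c^\top v^i$ lies in $[0,H]$. By Lemma B.1, every node with a free variable has LP bound exactly $\mathrm{OPT}(c)+\Delta$. Each leaf of a complete tree must therefore fix all $n$ variables. ∎

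For Theorem 5.1 we need to count the points of the cube by objective value. Define
$$\mathrm{loss}(v):=\sum_ic_i^+-c^\top v.$$
This is the sum of $|c_i|$ over the coordinates in which $v$ differs from a maximiser of $c^\top x$ on the cube. We call these coordinates *flipped*. For $\tau>0$ and $0\le\sigma<n\ln2$, put
$$f(\tau):=\tau\ln\sum_ve^{-\mathrm{loss}(v)/\tau}=\tau\sum_i\ln\big(1+e^{-|c_i|/\tau}\big),\qquad\mathcal E(\sigma):=\sup_{\tau>0}\big(\sigma\tau-f(\tau)\big).$$
The function $f$ is convex. The function $\mathcal E$ is finite, convex, continuous and non-decreasing, and $\mathcal E(0)=0$.

**Lemma B.2.** *At most $e^\sigma$ points of the cube have loss less than $\mathcal E(\sigma)$. At least $e^\sigma/(4n)$ have loss at most $\mathcal E(\sigma)$.*

*Proof.* Let $Z(t)$ be the number of points with loss at most $t$. For every $\tau$ we have $Z(t)\le e^{(t+f(\tau))/\tau}$. If $t<\mathcal E(\sigma)$, some $\tau$ makes this less than $e^\sigma$, which proves the first claim.

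Now let $t=\mathcal E(\sigma)$. We may assume $Z(t)<2^{n-1}$. Consider the product distribution
$$\pi_\tau(v):=e^{-(\mathrm{loss}(v)+f(\tau))/\tau}.$$
It tends to the uniform distribution as $\tau\to\infty$, and concentrates on loss $0$ as $\tau\to0$. We can therefore choose $\tau$ such that the loss is at most $t$ with probability exactly $1/2$.

Draw two independent points from $\pi_\tau$, and turn the first into the second one coordinate at a time. Every intermediate point has distribution $\pi_\tau$. With probability $1/4$ the loss starts at most $t$ and ends above $t$. Hence, for some $i$, it rises from at most $t$ to above $t$ at step $i$ with probability at least $1/(4n)$.

This event requires the current point $v$ to satisfy $t-|c_i|<\mathrm{loss}(v)\le t$. It also requires the new $i$-th coordinate, which is independent of $v$, to be flipped, and that has probability at most $e^{-|c_i|/\tau}$. Therefore
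$$\frac1{4n}\le Z(t)\,e^{-(t+f(\tau))/\tau}\le Z(t)\,e^{-\sigma}.\qquad∎$$

**Lemma B.3.** *Let $T\to\infty$ with $T=o(n)$. There are random variables $\zeta_n$, tending to zero in probability, such that for all $0\le\sigma_0\le\sigma_1\le2T$,*
$$\mathcal E(\sigma_1)-\mathcal E(\sigma_0)\le\frac{\sigma_1^2-\sigma_0^2}\kappa+\zeta_nT(\sigma_1-\sigma_0).$$

*Proof.* The $|c_i|$ are independent and uniform on $[0,n/2]$. For fixed $\tau>0$,
$$\mathbb E\Big[\frac{f(\tau T)}{T^2}\Big]=2\tau^2\int_0^{n/(2\tau T)}\ln(1+e^{-a})\,da\longrightarrow\frac{\pi^2\tau^2}6=\frac{\kappa\tau^2}4.$$
The summands of $f(\tau T)/T^2$ are independent and lie in $[0,\tau/T]$, so its variance is $O(1/T)$. It therefore converges in probability.

Every subsequence has a further subsequence along which, almost surely, this convergence holds for all rational $\tau$. We argue along such a subsequence. By convexity, the convergence is locally uniform in $\tau>0$. For $a>0$, the concave functions $a\tau-f(\tau T)/T^2$ thus converge to a function with a unique maximiser in $(0,\infty)$, and so their suprema converge:
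$$\mathcal E(aT)/T^2\longrightarrow a^2/\kappa.$$
When convex functions converge to a differentiable function, their right derivatives converge at interior points. Hence $\mathcal E'(aT)/T\to2a/\kappa$ for $a>0$. These derivatives are non-negative and non-decreasing, and their limit is continuous and vanishes at $0$. The convergence is therefore uniform on $[0,2]$.

It follows that $\zeta_n:=\sup_{0\le a\le2}|\mathcal E'(aT)/T-2a/\kappa|$ tends to zero in probability. Integrating $\mathcal E'$ proves the claim. ∎

A *threshold set* is a set of the form $\{v\in\{0,1\}^n\mid a^\top v>a_0\}$. For $n\ge2$ there are at most $2^{n^2}$ threshold sets [23].

**Lemma B.4.** *Let $r=o(n)$ be a non-negative integer, $k:=4n^2$ and $\sigma_0:=(r\ln2-\ln n)^+$. For large $n$ there is a non-empty set $S\subseteq\{0,1\}^n$, recognised by a circuit of polynomial size and equal to the cube if $r=0$, such that:*

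1. *every intersection of two threshold sets with at least $8k2^r$ points meets $S$;*
2. *with probability at least $1-4/n$ over $c$, every point of $S$ has loss at least $\mathcal E(\sigma_0)$.*

*Proof.* Identify the cube with the field of $2^n$ elements, and choose a uniformly random polynomial $h$ of degree less than $k$. Let $S$ be the set of $v$ for which the first $r$ bits of $h(v)$ vanish. This set has a circuit of polynomial size. The events $v\in S$ are $k$-wise independent, and each has probability $2^{-r}$.

Bellare and Rompel [22] show that, for even $k\ge4$, a sum $N$ of $k$-wise independent variables in $[0,1]$ with mean $\bar N$ satisfies
$$\Pr[|N-\bar N|\ge t]\le8\Big(\frac{k\bar N+k^2}{t^2}\Big)^{k/2}.$$
Taking $t=\bar N\ge8k$, a fixed set of at least $8k2^r$ points misses $S$ with probability at most $8\cdot2^{-k}$. There are at most $2^{2n^2}$ intersections, so item 1 fails with probability less than $1/2$. Applied to the whole cube, item 1 also shows that $S$ is non-empty.

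Now fix $c$. If $\sigma_0=0$, no point has loss less than $\mathcal E(\sigma_0)$. Otherwise, by Lemma B.2, $S$ contains such a point with probability at most $e^{\sigma_0}2^{-r}=1/n$. Averaging over $c$ and applying Markov's inequality, item 2 fails with probability at most $1/4$. Some $S$ therefore has both properties. ∎

**Proof of Theorem 5.1.** Put $L:=\ln K$, $T:=\ln M$, $k:=4n^2$ and
$$r:=\max\Big\{0,\Big\lfloor\log_2\frac M{8knK}\Big\rfloor\Big\},\qquad\sigma_1:=T+\ln(12n).$$
Take $S$ and $\sigma_0$ from Lemma B.4, and use the program $\mathsf P(S,\Delta-1)$. Let $\mathcal C$ consist of all linear inequalities in $(x,y)$ that hold on the set
$$\{(x,y)\mid\|x-v\|_1\le1/n\text{ for some }v\in S,\ \ 0\le y\le\Delta-1\}.$$
These inequalities are cuts by Lemma B.1. For every $c$ in the support, the inequality $c^\top x+y\le\mathrm{OPT}(c)+\Delta$ belongs to $\mathcal C$. This proves item 1. We prove item 2 in three steps.

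*Many points of the cube look better than the optimum.* Let $\lambda:=\ln(64n^4)$. Then $\sigma_1\le T+\lambda$ and $\sigma_0\ge(T-L-\lambda)^+$. Choose $C$ so that $5\lambda\le\varepsilon L/2$. It follows that $\sigma_0\le\sigma_1\le2T$, that $\sigma_1-\sigma_0\le2L$, and that
$$\sigma_1^2-\sigma_0^2\le L(2T-L)+5T\lambda\le(1+\varepsilon/2)\,L(2T-L).$$
By (3) we have $LT\le\kappa\Delta$, and in particular $\Delta\to\infty$. Lemma B.3 and (3) now show that, with probability $1-o(1)$,
$$\mathcal E(\sigma_1)-\mathcal E(\sigma_0)\le(1-\varepsilon/2+o(1))\Delta<\Delta-2.$$
Fix any $c$ for which this inequality and the conclusion of item 2 in Lemma B.4 hold. Let
$$G:=\{v\in\{0,1\}^n\mid\mathrm{loss}(v)\le\mathcal E(\sigma_1)\}.$$
This is a threshold set, and $|G|\ge3M$ by Lemma B.2. Since $\mathrm{OPT}(c)\le\sum_jc_j^+-\mathcal E(\sigma_0)$, every $v\in G$ and every $i$ satisfy
$$c^\top v^i+(\Delta-1)\ge\sum_jc_j^+-\mathcal E(\sigma_1)+\Delta-\tfrac32>\mathrm{OPT}(c).\tag{7}$$

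*Few of these points are cut off.* Choose any $K$ cuts of $\mathcal C$. For one cut and one index $i$, consider the set of $v$ for which $(v^i,\Delta-1)$ violates the cut. It is a threshold set, and it is disjoint from $S$ by the definition of $\mathcal C$.

If $r=0$ this set is empty. If $r>0$, item 1 of Lemma B.4 shows that it contains fewer than $8k2^r\le M/(nK)$ points of $G$. There are $nK$ pairs of a cut and an index. Hence for at least $2M$ points $v\in G$, all of $(v^1,\Delta-1),\dots,(v^n,\Delta-1)$ satisfy all $K$ cuts.

*Each remaining point needs its own leaf.* Take such a point $v$ and the leaf of a complete tree whose box contains it. Suppose that some variable $i$ is free at this leaf. By Lemma B.1, the point $(v^i,\Delta-1)$ extends to a point of the relaxation in this box. By (7) its value exceeds $\mathrm{OPT}(c)$, which contradicts completeness. The leaf therefore fixes $x=v$, and the tree has at least $2M$ leaves. ∎
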